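\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{exa}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{ass}[theorem]{General Assumption}
\newcommand{\F}{\mathbb F}
\newcommand{\N}{\mathbb N}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\K}{\mathbb K}
\newcommand{\cC}{\mathcal C}
\newcommand{\cI}{\mathcal I}
\newcommand{\cS}{\mathcal S}
\newcommand{\cW}{\mathcal W}
\newcommand{\fa}{\mathfrak a}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\wt}{wt}
\DeclareMathOperator{\we}{we}
\DeclareMathOperator{\tr}{tr}

\title{On Finite-State Isometries and Duality\\ for Convolutional Codes}
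\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}
If there is a weight-preserving bijection, linear or not, between two linear
block codes of the same length, then there is one between their duals. We ask
whether this form of MacWilliams' theorem holds for noncatastrophic
convolutional codes over a finite field, when the bijection between the
codewords of finite support has to be computed by a time-invariant
finite-state machine. It will be proven that such a bijection exists if and
only if the adjacency matrices of the two codes have the same Perron root, as
a function of the weight variable. Hence the answer is affirmative. It becomes
negative, over every finite field, if the inverse must also be computed by a
machine running forward in time, even with a delay.

\section{Introduction}

The MacWilliams Identity~\cite{Mac63} has a consequence that can be stated
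without any enumerator: if two linear block codes of the same length are
related by a weight-preserving bijection, then so are their duals. The
bijection need not be linear. Indeed, the weight enumerator is a complete
invariant for such bijections, and this gives it a meaning beyond being a
convenient way of counting.

For convolutional codes several enumerators compete with each other.
Shearer/McEliece~\cite{SM77} found that the one introduced by
Viterbi~\cite{Vi71} does not determine its counterpart for the dual code.
Extending work of Abdel-Ghaffar~\cite{Ab92},
Gluesing-Luerssen/Schneider~\cite{GS08} conjectured an identity for the
adjacency matrix and proved it for a class of codes. They settled the general
case in~\cite{GS09}, and Forney~\cite{Fo11} extended it to codes on graphs.
Identities for truncated and tail-biting codes are given
in~\cite{BHJK10,Fo10,Fo11}. As for maps between codes, the weight-preserving
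module isomorphisms are the monomial transformations with
delays~\cite{GL09}, and for codes with positive Forney indices the adjacency
matrix, up to state space isomorphism, is a complete invariant for monomial
equivalence~\cite{GS07}. For these linear notions of equivalence the
compatibility with duality is evident. The nonlinear statement above does not
seem to have been considered for convolutional codes.

In this paper we will ask the following question. \emph{Suppose a finite-state
machine converts one code bijectively into another and preserves the weight of
each codeword. Is there such a machine for the dual codes?} We will answer it
by classifying codes under these maps, which we call finite-state isometries.
The complete invariant is a single algebraic function, the Perron root of the
adjacency matrix (Theorem~\ref{T-class}). Since the identity
of~\cite{GS08,GS09} is a similarity of matrices up to a substitution and a
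scalar factor, the answer is yes (Theorem~\ref{T-dual}). The inverse of the
isometry we construct is computed backward in time, and this cannot be
avoided. Over every finite field we will exhibit two codes that differ only by
a weight-preserving permutation of the alphabet~$\F^n$, whereas no
finite-state isometry between their duals can be inverted by a machine running
forward with a fixed delay (Theorem~\ref{T-counter}).

The closest earlier results belong to symbolic dynamics. For graphs without
weights, equality of the Perron roots yields a nonnegative intertwining matrix
(Furstenberg's lemma) and thus a finite-to-one correspondence between the
paths~\cite{Pa77}, \cite[Sec.~8.3]{LM95}. For aperiodic graphs there is even
an almost one-to-one correspondence~\cite{AM79}; see also~\cite{As90}, and
\cite{BLS06} for a related construction of transducers. In the weighted
setting of Markov chains the Perron root is known as the beta function.
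Parry/Tuncel~\cite{PT81} conjectured that it classifies Markov chains up to
finite equivalence, and Marcus/Tuncel~\cite{MT91} disproved this; positive
results under further hypotheses can be found in~\cite{MT93}. We borrow from
these papers the passage from an intertwining matrix to a machine, and the
idea of producing nonnegative coefficients by a polynomial multiplier, see
also~\cite{Ha85}. Two things have to be added. Firstly, for codes the Perron
root alone yields a nonnegative polynomial intertwining matrix. Secondly, this
matrix can be chosen so that the machine gives back all the weight it has
stored, which turns the correspondence into a bijection preserving weights
exactly.

The paper proceeds as follows. Section~\ref{S-prelim} introduces the state
diagram and finite-state isometries. In Section~\ref{S-perron} we study the
Perron root, both as a real function and as a power series. The intertwining
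matrix is constructed in Section~\ref{S-inter}, and the classification follows
in Section~\ref{S-main}. Section~\ref{S-inverse} contains the counterexample.

We close with the basic notions. Let $\F=\F_q$ have characteristic~$p$. A
matrix $G\in\F[z]^{k\times n}$ is \emph{basic} if it has a polynomial right
inverse. A \emph{code} is a set
\[
  \cC=\im G:=\{uG\mid u\in\F[z,z^{-1}]^k\},\qquad G\text{ basic},\quad 0<k<n.
\]
We use Laurent polynomials in order that a delay be a bijection; the code in
the sense of~\cite{GS08} is $\cC\cap\F[z]^n$. The \emph{degree}~$\delta$ is
the largest degree of a $k$-minor of~$G$, and $\cC$ is called an
$(n,k,\delta)$ code. Each code has a \emph{minimal} encoder, that is, a basic
one whose row degrees add up to~$\delta$. The \emph{dual}
$\widehat\cC=\{v\in\F[z,z^{-1}]^n\mid vG^{\sf T}=0\}$ is an $(n,n-k,\delta)$
code. For $v=\sum_t v_tz^t$ we call $t$ the time and put
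$\wt(v)=\sum_t\wt(v_t)$, using the Hamming weight on~$\F^n$. For a finite
set~$V$ of words let $\we(V)=\sum_{v\in V}W^{\wt(v)}$. Finally, $[W^\alpha]g$
is the coefficient of $W^\alpha$ in~$g$, and $g\preceq g'$ means that $g'-g$
has nonnegative coefficients.

\section{Preliminaries}\label{S-prelim}

The following data will be fixed.

\begin{ass}\label{A-data}
Let $\cC$ be an $(n,k,\delta)$ code with minimal encoder~$G$, and let
$(A,B,C,D)$ be the controller canonical form of~$G$, see~\cite{GS08}. Let
$\cC'$ be a second code of length~$n$ over~$\F$, of any dimension and degree.
Objects belonging to $\cC'$ carry a prime, and those belonging to a dual code
carry a hat.
\end{ass}

The \emph{state diagram} has vertex set $\F^\delta$ and, for each state~$X$
and each $u\in\F^k$, an edge from $X$ to $XA+uB$ with label $XC+uD$. The
weight of an edge is that of its label. The edge~$o$ given by $X=0,\,u=0$ is
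the \emph{trivial loop}. The \emph{adjacency matrix}~$\Lambda$ has the entries
$\Lambda_{X,Y}=\sum_e W^{\wt(e)}$, where $e$ runs over the edges from $X$
to~$Y$.

\begin{remark}\label{R-diagram}
We will use three standard properties.
\begin{itemize}
\item[(a)] The diagram is strongly connected, since the state consists of the
most recent inputs.
\item[(b)] The edges leaving a state have distinct labels, and so do the edges
entering it. Indeed, $D$ and
$\left(\begin{smallmatrix}A&C\\B&D\end{smallmatrix}\right)$ have full row
rank~\cite[Thm.~2.4]{GS07}.
\item[(c)] A path of weight zero and length at least $q^\delta$ consists of
trivial loops. For it contains a closed path, whose repetition is a periodic
input sequence with output zero. As $G$ has a polynomial right inverse, this
input is zero. Thus the path meets the zero state, and (b) gives the claim.
\end{itemize}
\end{remark}

Codewords correspond bijectively to the doubly infinite paths in which all but
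finitely many edges equal~$o$. In particular,
\begin{equation}\label{e-Phi}
  \Phi_j:=(\Lambda^j)_{0,0}
  =\we\{v\in\cC\mid v_t=0\text{ for }t\notin[0,j)\}.
\end{equation}
Let $\varepsilon$ be the unit column vector belonging to the zero state, and
let $\one$ be the all-one column vector. The MacWilliams Identity will be
needed in the following form.

\begin{theorem}[{\cite[Thm.~3.4]{GS09}}]\label{T-GS}
Put $W^*=\frac{1-W}{1+(q-1)W}$ and $h=q^{-k}(1+(q-1)W)^n$. For any minimal
encoders of $\cC$ and $\widehat\cC$ there is an invertible complex matrix~$Q$
such that $Q\varepsilon$ is a multiple of $\one$ and
\[
  \widehat\Lambda(W)=h\,Q\,\Lambda(W^*)^{\sf T}Q^{-1}.
\]
\end{theorem}

Explicitly, $Q$ is the normalized character table of $\F^\delta$ with its rows
permuted. We now define the maps to be studied.

\begin{definition}\label{D-fsi}
A \emph{machine} consists of a finite set~$\cS$, a \emph{rest state}
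$s_0\in\cS$, and a map $\theta:\cS\times\F^n\to\F^n\times\cS$ with
$\theta(s_0,0)=(0,s_0)$. On an input~$v$ of finite support it produces the
output~$v'$ given by
\[
  \theta(s(t),v_t)=(v'_t,s(t+1)),\qquad s(t)=s_0\text{ for }t\ll0.
\]
A \emph{finite-state isometry} is a bijection $f:\cC\to\cC'$ that is computed
by a machine and satisfies $\wt(f(v))=\wt(v)$ for all $v\in\cC$.
\end{definition}

Such a map commutes with multiplication by~$z$, but it need not be additive.
Nothing is assumed about~$f^{-1}$, so that it is not yet clear that the
resulting relation between codes is symmetric.

\begin{exa}\label{E-SM}
The binary codes of~\cite{SM77} have encoders $G=(1,\,z,\,1+z)$ and
$G'=(z,\,z,\,1+z)$ and adjacency matrices
\[
  \Lambda=\begin{pmatrix}1&W^2\\W^2&W^2\end{pmatrix},\qquad
  \Lambda'=\begin{pmatrix}1&W\\W^3&W^2\end{pmatrix}.
\]
Delaying the first coordinate is a finite-state isometry. Its machine has two
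states, which hold back the weights $0$ and~$1$. This is reflected by the
identity $M\Lambda=\Lambda'M$ for $M=\operatorname{diag}(1,W)$.
\end{exa}

\section{The Perron Root of a Code}\label{S-perron}

\begin{definition}
The \emph{Perron root} of $\cC$ is the function $\rho$ that assigns to each
real $w\geq0$ the spectral radius of $\Lambda(w)$.
\end{definition}

For $w>0$ the matrix $\Lambda(w)$ is primitive. By the Perron--Frobenius
Theorem, $\rho(w)$ is a simple eigenvalue, and
\begin{equation}\label{e-limit}
  \rho(w)=\lim_{j\to\infty}\Phi_j(w)^{1/j}.
\end{equation}
Hence $\rho$ does not depend on the encoder. The row sums of $\Lambda(1)$ give
$\rho(1)=q^k$. For $\delta=0$ the Perron root is the weight enumerator of the
underlying block code.

Separating the zero state from the others, Remark~\ref{R-diagram} yields
\begin{equation}\label{e-block}
  \Lambda=\begin{pmatrix}\Lambda_{0,0}&\Lambda_{0*}\\
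                 \Lambda_{*0}&\Lambda_{**}\end{pmatrix},\qquad
  \Lambda(0)=\begin{pmatrix}1&0\\0&\Lambda_{**}(0)\end{pmatrix},\qquad
  \Lambda_{**}(0)\text{ nilpotent}.
\end{equation}
Thus $\rho(0)=1$ is a simple eigenvalue as well, and $\rho$ is real analytic
on $[0,\infty)$. By Hensel's Lemma its Taylor series lies in $1+W\Z[[W]]$. We
identify $\rho$ with this series and put $\K:=\Q(W,\rho)$. A nonzero element
of~$\K$ and its inverse are polynomials in~$\rho$ over $\Q(W)$, and hence they
are continuous and of constant sign for large~$w$. This sign turns $\K$ into
an ordered field, in which a polynomial is positive if and only if its leading
coefficient is.

Due to \eqref{e-block} the matrix $\rho I-\Lambda_{**}$ is invertible over
$\Z[[W]]$, and we may define
\[
  r:=\begin{pmatrix}1\\(\rho I-\Lambda_{**})^{-1}\Lambda_{*0}\end{pmatrix},
  \qquad
  \ell:=\big(1,\ \Lambda_{0*}(\rho I-\Lambda_{**})^{-1}\big),\qquad
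  \Pi:=\frac{r\ell}{\ell r}.
\]
All entries lie in $\K\cap\Z[[W]]$, and
$r\equiv\ell^{\sf T}\equiv\varepsilon \bmod W$.

\begin{lemma}\label{L-eigen}
\begin{itemize}
\item[(a)] $\Lambda r=\rho r$ and $\ell\Lambda=\rho\ell$. For $w>0$ the
vectors $r(w),\,\ell(w)$ are positive, and $\rho(w)^{-j}\Lambda(w)^j$ tends to
$\Pi(w)$.
\item[(b)] For each $K$ and all sufficiently large $j$ one has
$\Lambda^j\equiv\rho^j\Pi$ and $\tr\Lambda^j\equiv\rho^j$ modulo~$W^K$.
\item[(c)] Each entry of $r$ and of $\ell$ is a nonzero sum
$\sum_{i\geq0}g_i\rho^{-i}$, where the $g_i\in\N_0[W]$ tend to zero
$W$-adically.
\end{itemize}
\end{lemma}

\begin{proof}
(a) Since $\det(\rho I-\Lambda)=0$, the Schur complement of
$\rho I-\Lambda_{**}$ vanishes. This gives both equations. For $w>0$ the
proper principal submatrix $\Lambda_{**}(w)$ has spectral radius less
than~$\rho(w)$. Therefore $r(w)$ and $\ell(w)$ are defined, and they are the
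Perron eigenvectors.

(b) The matrix $\Pi$ is idempotent of trace~$1$, and
$\Lambda\Pi=\Pi\Lambda=\rho\Pi$. Hence
$\Lambda^j-\rho^j\Pi=(\Lambda-\rho\Pi)^j$ for $j\geq1$. By \eqref{e-block} the
matrix $\Lambda-\rho\Pi$ is nilpotent modulo~$W$.

(c) Expand $(\rho I-\Lambda_{**})^{-1}=\sum_{i\geq0}\rho^{-i-1}\Lambda_{**}^i$.
The entries are nonzero by~(a).
\end{proof}

Let $\cW$ be the set of weights of the nonzero codewords, and let $\gamma$ be
its greatest common divisor. As $\cW$ is closed under addition, it contains
all large multiples of~$\gamma$. The next lemma shows in particular that
$\rho$ determines $\cW$ and~$\gamma$.

\begin{lemma}\label{L-coeff}
Let $\alpha\geq1$. For all sufficiently large $j$ one has
\[
  [W^\alpha]\rho^j=0\ \text{ if }\alpha\notin\cW,\qquad
  0<[W^\alpha]\rho^j<[W^\alpha]\rho^{j+1}\ \text{ if }\alpha\in\cW.
\]
\end{lemma}

\begin{proof}
By Lemma~\ref{L-eigen}(b) the coefficient counts, for large~$j$, the closed
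paths of length~$j$ and weight~$\alpha$. If $j\geq(\alpha+1)q^\delta$, such a
path meets the zero state by Remark~\ref{R-diagram}(c), and thus
$\alpha\in\cW$. Conversely, a codeword of weight~$\alpha$ yields such a path
for all large~$j$. Finally,
$[W^\alpha]\rho^j=\sum_{i=1}^\alpha\binom ji[W^\alpha](\rho-1)^i$ is a
polynomial in~$j$ vanishing at $j=0$. If it is eventually positive, it is
eventually strictly increasing.
\end{proof}

The behavior under duality is a direct consequence of Theorem~\ref{T-GS}. A
Perron--Frobenius analysis of the adjacency matrix in this context was
suggested in~\cite[Sec.~IV]{Fo10}.

\begin{corollary}\label{C-rhodual}
On $[0,1]$ one has $\widehat\rho(W)=h\,\rho(W^*)$. As a consequence,
$\rho=\rho'$ if and only if $\widehat\rho=\widehat\rho\,'$.
\end{corollary}

\begin{proof}
For $w\in[0,1]$ we have $w^*\in[0,1]$ and $h(w)>0$, so we may take spectral
radii in Theorem~\ref{T-GS}. If $\rho=\rho'$, then $k=k'$ because
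$\rho(1)=q^k$. Thus $\widehat\rho$ and $\widehat\rho\,'$ agree on $[0,1]$, and
by analyticity everywhere. The converse follows by symmetry.
\end{proof}

\section{The Intertwining Matrices}\label{S-inter}

Throughout this section we assume $\rho=\rho'$. Put
\[
  \cI:=\{M\in\Z[W]^{q^{\delta'}\times q^\delta}\mid M\Lambda=\Lambda'M\}.
\]
This is a $\Z[W]$-module closed under right multiplication by~$\Lambda$. The
matrix $r'\ell$ satisfies the defining equation and is positive for all $w>0$,
but in general it is not polynomial. We begin with approximating it inside~$\cI$.

\begin{lemma}\label{L-bezout}
There exist $N\in\cI$ and $u\in1+W\Z[[W]]$ with the following properties.
\begin{itemize}
\item[(a)] For each $w>0$ the matrix $N(w)\Lambda(w)^j$ is positive for all
sufficiently large~$j$.
\item[(b)] For each $K$ one has $N\Lambda^j\equiv u\rho^jr'\ell\bmod W^K$ for
all sufficiently large~$j$.
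\end{itemize}
\end{lemma}

\begin{proof}
Let $m(T)$ be the minimal polynomial of $\rho$ over $\Q(W)$, and write the
characteristic polynomials of $\Lambda$ and $\Lambda'$ as $ma$ and~$mb$. By
Gauss' Lemma $m,a,b$ are monic polynomials in $\Z[W][T]$. Put
\[
  g:=\frac{\partial m}{\partial T}(\rho)\,a(\rho)\,b(\rho).
\]
For $w>0$ the number $\rho(w)$ is a simple root, and the largest real root, of
both characteristic polynomials. Hence all three factors of $g(w)$ are
positive. At $W=0$ the polynomials $a$, $b$, and $m/(T-1)$ are powers of~$T$
by \eqref{e-block}, and so $g(0)=1$.

Let $Z:=b(\Lambda')\varepsilon'\varepsilon^{\sf T}a(\Lambda)$. The
Cayley--Hamilton Theorem gives $m(\Lambda')Z=0=Zm(\Lambda)$. Define
$c_{i,l}\in\Z[W]$ and $N$ by
\[
  \frac{m(T_1)-m(T_2)}{T_1-T_2}=\sum_{i,l}c_{i,l}T_1^iT_2^l,\qquad
  N:=\sum_{i,l}c_{i,l}(\Lambda')^iZ\Lambda^l.
\]
Then $\Lambda'N-N\Lambda=m(\Lambda')Z-Zm(\Lambda)=0$ and $\ell'Nr=g$. Since
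$\Lambda'Nr=\rho Nr$, the vector $Nr$ is a multiple of~$r'$, and therefore
\[
  N\Pi=u\,r'\ell,\quad\text{where } u:=\frac{g}{(\ell'r')(\ell r)}.
\]
We have $u\in1+W\Z[[W]]$ and $u(w)>0$ for $w>0$. Now apply
Lemma~\ref{L-eigen}(a) and~(b).
\end{proof}

Part~(a) gives no control as $w\to\infty$, where other eigenvalues may be
asymptotically as large as~$\rho$. For this end of the half line we use the
order on~$\K$.

\begin{lemma}\label{L-positive}
There exists $P\in\cI$ all of whose entries are nonzero elements of $\N_0[W]$.
\end{lemma}

\begin{proof}
1) The equations $M\Lambda=\Lambda'M$ and the inequalities $M_{X',X}>0$ form a
finite linear system over the ordered field $\Q(W)$. It has the solution
$r'\ell$ over the ordered extension~$\K$. Fourier--Motzkin elimination decides
solvability over any ordered field by field operations and sign tests on the
coefficients. Hence the system is solvable over $\Q(W)$. Multiplying by a
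positive common denominator we obtain $M_\infty\in\cI$ whose entries have
positive leading coefficients. Fix an integer $c\geq1$ such that $M_\infty(w)$
is positive for $w\geq c$.

2) The open sets $O_j:=\{w>0\mid N(w)\Lambda(w)^j\text{ is positive}\}$
increase with~$j$, because $\Lambda(w)$ has no zero column. They cover
$(0,\infty)$ by Lemma~\ref{L-bezout}(a). By Lemma~\ref{L-eigen}(c) the lowest
nonzero coefficient of each entry of $r'\ell$ is positive. By
Lemma~\ref{L-bezout}(b) the same holds for $N\Lambda^j$ when $j$ is large, and
then $O_j$ contains all small $w>0$. By compactness $(0,3c]\subseteq O_j$ for
some~$j$. For this $j$ put $N_1:=N\Lambda^j$.

3) We claim that for large $i$ the matrix
\[
  P_i:=N_1+\Big(\frac{W}{2c}\Big)^iM_\infty
\]
is positive on $(0,\infty)$. Let $d$ bound the degrees of the entries
of~$N_1$, and let $i\geq d$. On $[c,3c]$ both summands are positive. On
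$(0,c]$ the entries of $w^{-d}N_1(w)$ have a positive lower bound, $M_\infty$
is bounded, and $w^{-d}(w/2c)^i\leq(2c)^{-d}2^{d-i}$. On $[3c,\infty)$ the
entries of $M_\infty$ have a positive lower bound, $w^{-d}N_1(w)$ is bounded,
and $w^{-d}(w/2c)^i\geq(2c)^{-d}(3/2)^{i-d}$. This proves the claim.

4) By the theorem of Poincar\'e and P\'olya~\cite[Thm.~56]{HLP52}, a real
polynomial that is positive on $[0,\infty)$ has nonnegative coefficients after
multiplication by any sufficiently high power of $1+W$. Apply this to the
entries of~$P_i$, each divided by the highest power of $W$ dividing it. Then
$P:=(2c)^i(1+W)^lP_i$ is as desired for large~$l$.
\end{proof}

Now we can construct the matrix needed in the next section. Property~(b) will
provide the rest state of the machine, and (c) will force the machine to
return to it.

\begin{proposition}\label{P-M}
There exists $M\in\cI$ such that
\begin{itemize}
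\item[(a)] all entries of $M$ lie in $\N_0[W]$,
\item[(b)] $M_{0,0}$ has constant term $1$,
\item[(c)] $[W^\alpha](M\Lambda)_{0,0}>[W^\alpha]M_{0,0}$ for each positive
multiple $\alpha$ of $\gamma$ with $[W^\alpha]M_{0,0}>0$.
\end{itemize}
\end{proposition}

\begin{proof}
Take $P$ from Lemma~\ref{L-positive}. Since
$(P\Lambda^j)_{0,0}\succeq P_{0,0}\Phi_j$, the degrees of these polynomials
are unbounded. Replacing $P$ by a suitable $P\Lambda^j$ we may thus assume
that
\[
  E:=(P\Lambda)_{0,0}-P_{0,0}\quad\text{satisfies}\quad\deg E>\deg P_{0,0}.
\]
Due to the trivial loop, $E\in\N_0[W]$. Choose $a\geq1$ such that $\cW$
contains all multiples of~$\gamma$ that are at least~$a$. Choose $K$ such that
$K-a$ bounds the degrees of $E$ and of all entries of~$P$.

Let $\bar u\in\Z[W]$ satisfy $\bar uu\equiv1\bmod W^K$, and put
$M_1:=\bar uN\Lambda^j\in\cI$. For large $j$ Lemma~\ref{L-bezout}(b) gives
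\begin{equation}\label{e-M1}
  M_1\equiv\rho^jr'\ell,\qquad (M_1)_{0,0}\equiv\rho^j,\qquad
  (M_1\Lambda)_{0,0}\equiv\rho^{j+1}\pmod{W^K}.
\end{equation}
By Lemma~\ref{L-eigen}(c) each entry of $M_1$ is congruent to a finite sum
$\sum_ig_i\rho^{j-i}$, with $g_i\in\N_0[W]$ independent of~$j$. For large $j$
we have $\rho^{j-i}\equiv\tr\Lambda^{j-i}$ in each term, and so the
coefficients of $M_1$ in degrees below $K$ are nonnegative. Fix such a~$j$,
large enough for Lemma~\ref{L-coeff} to apply to all $\alpha<K$.

Let $d\geq K$ bound the degrees of the entries of $M_1$ and $M_1\Lambda$. Let
$c$ be an integer exceeding the absolute values of all coefficients of $M_1$
and $M_1\Lambda-M_1$. Define
\[
  M:=M_1+c\,JP\in\cI,\quad\text{where }J:=W^a+W^{a+1}+\dots+W^d.
\]
For a nonzero $g\in\N_0[W]$ of degree at most $K-a$, the leading term of $g$
alone shows that
\begin{equation}\label{e-fill}
  [W^\alpha](Jg)\geq1\quad\text{for }K\leq\alpha\leq d+\deg g.
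\end{equation}
Negative coefficients of $M_1$ occur only in degrees between $K$ and~$d$.
Hence \eqref{e-fill} yields~(a). Part~(b) follows from \eqref{e-M1} and
$a\geq1$.

As for (c), let $\alpha$ be as stated there, and consider the coefficient of
$W^\alpha$ in
\[
  (M\Lambda-M)_{0,0}=(M_1\Lambda-M_1)_{0,0}+c\,JE.
\]
If $\alpha\geq K$, it is positive by \eqref{e-fill} and the choice of~$c$,
because $\alpha\leq d+\deg P_{0,0}<d+\deg E$. Let $\alpha<K$. Then
$\alpha\in\cW$. Indeed, for $\alpha\geq a$ this is the choice of~$a$, while
for $\alpha<a$ we have $[W^\alpha]\rho^j=[W^\alpha]M_{0,0}>0$ and
Lemma~\ref{L-coeff} applies. By the same lemma and \eqref{e-M1} the first
summand has a positive coefficient at~$W^\alpha$, and that of the second one
is nonnegative.
\end{proof}

\section{A MacWilliams Theorem for Finite-State Isometries}\label{S-main}

We return to General Assumption~\ref{A-data} and prove the classification.
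Recall the enumerators $\Phi_j$ of the terminated codes from~\eqref{e-Phi}.

\begin{theorem}\label{T-class}
For two codes $\cC,\,\cC'$ of length $n$ over $\F$ the following are
equivalent.
\begin{itemize}
\item[(a)] $\rho=\rho'$.
\item[(b)] There exists a finite-state isometry $f:\cC\to\cC'$.
\item[(c)] There exists $R\in\N_0$ such that $\Phi_j\preceq\Phi'_{j+R}$ and
$\Phi'_j\preceq\Phi_{j+R}$ for all $j\geq0$.
\end{itemize}
In this case $f$ can be chosen such that $f^{-1}$ is computed by a machine
running backward in time.
\end{theorem}

\begin{proof}
(a)$\,\Rightarrow\,$(b). 1) Let $M$ be as in Proposition~\ref{P-M}. For each
triple $(X',X,\beta)$ let $\cS$ contain exactly $[W^\beta]M_{X',X}$ elements,
said to be of \emph{type} $(X',X,\beta)$. The number $\beta$ will be the
weight stored in the machine. Let $s_0$ be the unique element of type
$(0,0,0)$. For each $(X',Y,\alpha)$ define two sets.
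\begin{itemize}
\item $\mathrm{In}(X',Y,\alpha)$ consists of the pairs $(s,e)$, where $s$ has
some type $(X',X,\beta)$, $e$ is an edge of $\cC$ from $X$ to~$Y$, and
$\beta+\wt(e)=\alpha$.
\item $\mathrm{Out}(X',Y,\alpha)$ consists of the pairs $(e',s)$, where $s$
has some type $(Y',Y,\beta)$, $e'$ is an edge of $\cC'$ from $X'$ to~$Y'$, and
$\wt(e')+\beta=\alpha$.
\end{itemize}
Their cardinalities are $[W^\alpha](M\Lambda)_{X',Y}$ and
$[W^\alpha](\Lambda'M)_{X',Y}$, and hence they coincide. We choose bijections
from the first sets to the second ones and denote their union by~$\theta$.

The choice is subject to two rules. Firstly, $\theta(s_0,o)=(o',s_0)$.
Secondly, let $\alpha$ be a positive multiple of~$\gamma$, and let
$s_1,\dots,s_m$ with $m\geq1$ be the elements of type $(0,0,\alpha)$. We
require
\begin{equation}\label{e-chain}
  \theta(s_i,o)=(o',s_{i+1})\text{ for }i<m,\qquad
  \theta(s_m,o)=(e',s)\text{ with }e'\neq o'.
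\end{equation}
This is possible: exactly $m$ pairs in $\mathrm{Out}(0,0,\alpha)$ have the
edge~$o'$, and by Proposition~\ref{P-M}(c) this set has more than $m$
elements.

2) A \emph{run} is a doubly infinite sequence of transitions
$\theta(s(t),e_t)=(e'_t,s(t+1))$, all but finitely many of which are
$\theta(s_0,o)=(o',s_0)$. Each transition changes the stored weight by
$\wt(e_t)-\wt(e'_t)$. Therefore the paths $(e_t)$ and $(e'_t)$ of a run are
codewords of $\cC$ and $\cC'$ of equal weight. We show that each codeword of
either code belongs to exactly one run.

Let $v\in\cC$ have the path $(e_t)$. Starting with $s(t)=s_0$ for $t\ll0$, the
map $\theta$ determines all $s(t)$ and~$e'_t$. Since the stored weight is
nonnegative, $(e'_t)$ has weight at most $\wt(v)$. By
Remark~\ref{R-diagram}(c) it is the path of a codeword~$v'$. For large $t$ we
thus have $\theta(s(t),o)=(o',s(t+1))$, where $s(t)$ has type $(0,0,\alpha)$
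and $\alpha=\wt(v)-\wt(v')$. As $\gamma=\gamma'$, this is a multiple
of~$\gamma$. If $\alpha>0$, then \eqref{e-chain} allows at most $m-1$
consecutive transitions of this kind. Hence $\alpha=0$ and $s(t)=s_0$, and we
have a run.

Conversely, let $v'\in\cC'$. Starting with $s(t)=s_0$ for $t\gg0$, the map
$\theta^{-1}$ determines all $s(t)$ and~$e_t$. As before, $(e_t)$ has weight at
most $\wt(v')$ and is the path of a codeword~$v$. For $t\ll0$ the type of
$s(t)$ is $(0,0,\wt(v')-\wt(v))$, and \eqref{e-chain} again forces $s(t)=s_0$.

3) The runs thus define a weight-preserving bijection~$f$. By
Remark~\ref{R-diagram}(b) the edge $e_t$ is determined by $s(t)$ and its
label, and $e'_t$ is determined by $s(t+1)$ and its label. Replacing edges by
labels, and defining the unused transitions arbitrarily, we obtain a machine
for~$f$ and a machine running backward for~$f^{-1}$.

(b)$\,\Rightarrow\,$(c). Let the machine have $\sigma$ states. Suppose $v$
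vanishes from time $t$ on. Then the state, and hence the output, is periodic
from time $t+\sigma$ on. Having finite support, $f(v)$ vanishes from that time
on. Moreover, $f(v)$ does not start before~$v$. Since $f$ is injective, we get
$\Phi_j\preceq\Phi'_{j+\sigma}$.

For the other inequality write $\wt_{<t}$ for the weight before time~$t$, and
put $c:=n(\delta+\sigma)$ and $g:=\max\{q^\delta,\sigma\}$. Given $v\in\cC$
and~$t$, set the message of $v$ equal to zero from time $t$ on. The resulting
codeword agrees with $v$ before $t$ and vanishes from $t+\delta$ on. Its image
agrees with $f(v)$ before $t$ and vanishes from $t+\delta+\sigma$ on.
Comparing their weights gives
\begin{equation}\label{e-lag}
  |\wt_{<t}(v)-\wt_{<t}(f(v))|\leq c.
\end{equation}
If $v$ vanishes on $[t-g,t)$, then by Remark~\ref{R-diagram}(c) its part
before $t$ is a codeword, and the image of that codeword vanishes from $t$ on.
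In this case
\begin{equation}\label{e-nolag}
  \wt_{<t}(v)=\wt_{<t}(f(v)).
\end{equation}
Now let $f(v)$ be supported in $[0,j)$. By \eqref{e-lag} the word $v$ has
weight at most $c$ before time~$0$, and at most $c$ from time $j$ on. With
$L:=(c+1)g$, each of the intervals $[-L,0)$ and $[j,j+L)$ therefore contains
$g$ consecutive zero coefficients of~$v$. Applying \eqref{e-nolag} at the ends
of these two gaps shows that $v$ is supported in $[-L,j+L)$. Since $f$ is
surjective, $\Phi'_j\preceq\Phi_{j+2L}$. Thus (c) holds with $R=2L$.

(c)$\,\Rightarrow\,$(a) follows from \eqref{e-limit}.
\end{proof}

In particular, being \emph{finite-state isometric} is an equivalence relation.
Together with Corollary~\ref{C-rhodual} the theorem answers the question from
the introduction.

\begin{theorem}\label{T-dual}
Two codes of length $n$ over $\F$ are finite-state isometric if and only if
their duals are.
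\end{theorem}

The classification also provides isometries where none is apparent.

\begin{corollary}\label{C-examples}
The code $\cC$ is finite-state isometric to
\begin{itemize}
\item[(a)] its time reversal $\{v(z^{-1})\mid v\in\cC\}$,
\item[(b)] the interleaved code $\im G(z^m)$, for each $m\geq1$.
\end{itemize}
\end{corollary}

\begin{proof}
The time reversal is a code~\cite[Sec.~5]{GS09}, and it satisfies
$\Phi'_j=\Phi_j$. For the interleaved code, splitting the time axis into
residue classes modulo $m$ gives $\Phi'_{mj}=\Phi_j^m$. In both cases
$\rho=\rho'$ by~\eqref{e-limit}.
\end{proof}

Due to (a), Theorem~\ref{T-dual} holds equally for the dual with respect to
the form $\sum_tv_t\tilde v_t^{\sf T}$, which is the time reversal
of~$\widehat\cC$.

\begin{remark}
Whether two codes are finite-state isometric is decided by a finite
computation: it suffices to compare $\rho$ and $\rho'$ up to degree
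$nq^{\delta+\delta'}$. Indeed, $\rho-\rho'$ is a root of the characteristic
polynomial of $\Lambda\otimes I-I\otimes\Lambda'$. If it is nonzero, it
divides in $\Z[[W]]$ the lowest nonzero coefficient of that polynomial, which
has degree at most $nq^{\delta+\delta'}$.
\end{remark}

\section{Forward Invertible Isometries}\label{S-inverse}

One may wish to undo an isometry while the codeword is still being received.
In this section we will see that this requirement is incompatible with
duality.

\begin{definition}
A finite-state isometry $f$ is \emph{forward invertible} if $z^mf^{-1}$ is a
finite-state isometry for some $m\geq0$.
\end{definition}

After a delay, this covers every weight-preserving bijection $f$ such that $f$
and $f^{-1}$ are sliding window maps, that is, each output coefficient is a
fixed function of the input coefficients within a bounded distance.

The obstruction will be the module
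\[
  \fa:=\sum_{X\in\F^\delta}\Z[W,W^{-1},\rho,\rho^{-1}]\,r_X\subseteq\K.
\]
It is a weighted version of the ideal class used for resolving maps
in~\cite{BMT87}. We prove the invariance property that we need.

\begin{lemma}\label{L-ideal}
If there is a forward invertible finite-state isometry $f:\cC\to\cC'$, then
$\fa'=c\,\fa$ for some nonzero $c\in\K$.
\end{lemma}

\begin{proof}
By Theorem~\ref{T-class} we have $\rho=\rho'$. A \emph{cylinder} at time $t$ is
the set $Z$ of all codewords that agree with a given one before~$t$. They
share the state $X$ at time~$t$ and the weight $\alpha$ before~$t$. Put
$\mu(Z):=W^\alpha\rho^{-t}r_X$, a positive element of~$\K$. The cylinder $Z$
splits into cylinders at time $t+1$, one for each edge leaving~$X$. Since
$\Lambda r=\rho r$, the function $\mu$ extends additively to finite unions of
cylinders, with values in~$\fa$. Define $\mu'$ likewise.

The words in $f(Z)$ agree before time~$t$, and whether a codeword belongs to
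$f(Z)$ depends only on its coefficients before $t+m$. Hence $f(Z)$ is a finite
union of cylinders at time $t+m$. Similarly, the preimage of a cylinder is a
finite union of cylinders.

Let $s$ be the state of the machine at time $t$ for the inputs in~$Z$. Let
$X'$ be the state reached by the output, and $\alpha'$ its weight before~$t$.
The possible continuations of input and output depend only on $(s,X)$. So does
$\alpha-\alpha'$, because $f$ preserves weights. Consequently the ratio
$\mu'(f(Z))/\mu(Z)$ depends only on $(s,X,X')$ and takes finitely many values.
Let $c>0$ be the largest one, attained at~$Z_0$. By additivity and positivity
the ratio equals $c$ for every cylinder contained in~$Z_0$.

By Remark~\ref{R-diagram}(a) every state $X$ occurs for such a cylinder, and
thus $c\,\fa\subseteq\fa'$. Likewise every state $X'$ occurs for some cylinder
$Z'\subseteq f(Z_0)$, and $\mu'(Z')=c\,\mu(f^{-1}(Z'))$ shows
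$\fa'\subseteq c\,\fa$.
\end{proof}

Let us now construct the codes. Let $S\in\F^{3\times(q^2+q+1)}$ generate the
simplex code, so that $\wt(YS)=q^2$ for all $Y\neq0$. Let $U$ be a set of
$q+1$ one-dimensional subspaces of~$\F^3$. For each $\langle u\rangle\in U$
take the $q^2$ columns $g$ of $S$ with $ug\neq0$, and let $G_U$ be the
juxtaposition of these $q+1$ blocks. A nonzero $Y$ has weight $q^2$ in the
block of $\langle u\rangle$ if $Y\in\langle u\rangle$, and weight $q^2-q$
otherwise. Therefore $\wt(YG_U)$ assumes the value $w_i$ exactly $n_i$ times,
where
\begin{equation}\label{e-weights}
  (w_1,w_2,w_3)=(q^3,\ q^3-q,\ 0),\qquad
  (n_1,n_2,n_3)=(q^2-1,\ q^3-q^2,\ 1).
\end{equation}
These numbers do not depend on~$U$.

From now on let $U$ consist of the one-dimensional subspaces of a
two-dimensional space~$V$, and let $U'$ arise by replacing one of them by one
outside~$V$. Then each column of $G_U$ occurs exactly $q$ times, whereas the
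column $g_0$ of $S$ with $Vg_0=0$ occurs exactly once in~$G_{U'}$. Put
\begin{equation}\label{e-codes}
  \cC=\im\big(G_U,\ (1-z)S\big),\qquad\cC'=\im\big(G_{U'},\ (1-z)S\big).
\end{equation}
As $G_U$, $G_{U'}$, and $S$ have rank~$3$, both encoders are basic and
minimal. The codes have parameters $(n,3,3)$ with $n=q^3+2q^2+q+1$. In the
state diagram of $\cC$ there is exactly one edge from $X$ to~$Y$, with label
$(YG_U,(Y-X)S)$, and similarly for~$\cC'$.

\begin{lemma}\label{L-psi}
Let $\widehat r\,'$ be the right eigenvector belonging to a minimal encoder
of~$\widehat\cC'$. There is a $\Q(W)$-linear map
$\psi:\Q(W,\widehat\rho\,')\to\Q(W)$ that maps each entry of $\widehat r\,'$
to~$1$.
\end{lemma}

\begin{proof}
1) Put $y=W^{q^2}$. The indicator vectors of the three sets
$\{Y\mid\wt(YG_{U'})=w_i\}$ span a space of row vectors that contains
$\varepsilon^{\sf T}$ and is invariant under~$\Lambda'$. In this basis
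$\Lambda'$ acts by
\[
  \big((1-y)I_3+y\,(n_1,n_2,n_3)^{\sf T}(1,1,1)\big)
  \operatorname{diag}(W^{w_1},W^{w_2},W^{w_3}).
\]
Let $\chi(W,T)=T^3-c_1T^2+c_2T-c_3$ be the characteristic polynomial of this
matrix. Then $\varepsilon^{\sf T}\chi(W,\Lambda')=0$, and multiplication by
$r'$ gives $\chi(W,\rho')=0$.

2) We show that $\chi$ is irreducible over $\Q(W)$. The principal minor with
index set $J$ is
\[
  (1-y)^{\#J-1}\Big(1-y+y\sum_{i\in J}n_i\Big)\prod_{i\in J}W^{w_i}.
\]
Hence $c_0:=1,\,c_1,\,c_2,\,c_3$ have, up to sign, the leading coefficients
$1,\ q^2-2,\ q^3-2,\ q^3-1$. The differences
$\deg c_i-\deg c_{i-1}=q^2+w_i$ are strictly decreasing. A root in $\Q(W)$
would lie in $\Z[W]$ and divide~$c_3$, so its leading coefficient would divide
$q^3-1$. On the other hand, upon substituting the root the terms of highest
degree must cancel, and by the strict decrease these are two consecutive
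terms. Thus the leading coefficient would be, up to sign, one of
\[
  q^2-2,\qquad\frac{q^3-2}{q^2-2},\qquad\frac{q^3-1}{q^3-2}.
\]
The first number does not divide $q^3-1$, since it does not divide $2q-1$. The
second one exceeds~$1$ and, if it is an integer, divides $q^3-2$. The third
one is not an integer. Hence there is no such root.

3) The cubic $\widehat\chi(T):=h^3\chi(W^*,T/h)$ is irreducible over $\Q(W)$
as well. Theorem~\ref{T-GS} and Corollary~\ref{C-rhodual} give
$\widehat\chi(\widehat\Lambda')\one=0$ and $\widehat\chi(\widehat\rho\,')=0$.
Since $\widehat\rho\,'$ is a simple eigenvalue, the column vectors annihilated
by $\widehat\chi(\widehat\Lambda')$ form a three-dimensional space over
$\Q(W)$. The linear maps $\psi:\Q(W,\widehat\rho\,')\to\Q(W)$ also form a
three-dimensional space, and $\psi\mapsto\psi(\widehat r\,')$, taken
entrywise, maps the latter space into the former. The span of the entries of
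$\widehat r\,'$ contains $1$ and is closed under multiplication
by~$\widehat\rho\,'$, so it is the whole field. Therefore this map is
injective, hence bijective, and $\one$ is in its image.
\end{proof}

\begin{theorem}\label{T-counter}
For every finite field $\F$ the codes in \eqref{e-codes} have the following
properties.
\begin{itemize}
\item[(a)] A weight-preserving permutation of $\F^n$, applied to each
coefficient, maps $\cC$ onto~$\cC'$.
\item[(b)] The duals $\widehat\cC$ and $\widehat\cC'$ are finite-state
isometric, but no finite-state isometry between them is forward invertible.
\end{itemize}
\end{theorem}

\begin{proof}
(a) By \eqref{e-weights} there is a permutation $\tau$ of $\F^3$ with
$\wt(\tau(Y)G_{U'})=\wt(YG_U)$; in particular $\tau(0)=0$. The assignment
\[
  \big(YG_U,\ (Y-X)S\big)\longmapsto
  \big(\tau(Y)G_{U'},\ (\tau(Y)-\tau(X))S\big)
\]
is a bijection between the two sets of labels. It preserves weights, because
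the weight of the second part depends only on whether $X=Y$. Extend it to a
weight-preserving permutation of~$\F^n$. On codewords it amounts to applying
$\tau$ to each coefficient of the message.

(b) The first assertion follows from (a) and Theorem~\ref{T-dual}. For the
second one we compute the dual adjacency matrices and reduce them modulo~$p$.

1) Choose constant vectors $x_i,\,y_i$ such that
$x_iG_U^{\sf T}=y_iS^{\sf T}$ is the $i$th unit vector of~$\F^3$. Consider the
three rows $((z-1)x_i,\,y_i)$ together with a basis of
$\{(x,y)\in\F^n\mid xG_U^{\sf T}=0=yS^{\sf T}\}$. These $n-3$ rows generate
$\widehat\cC\cap\F[z]^n$. Indeed, subtracting a combination of the first three
from a dual codeword $(x,y)$ we can achieve $yS^{\sf T}=0$, and then
$xG_U^{\sf T}=0$. Their degrees add up to~$3$, so they form a minimal encoder.
The labels of its edges from $X$ to $Y$ are the vectors $(x,y)$ with
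$xG_U^{\sf T}=X-Y$ and $yS^{\sf T}=Y$. Hence
\[
  \widehat\Lambda=\Theta\,\Xi,\qquad
  \Theta_{X,Y}=\we\{x\mid xG_U^{\sf T}=X-Y\},\qquad
  \Xi=\operatorname{diag}(a,b,\dots,b).
\]
Here $a=1+\cdots$ is the weight enumerator of the Hamming code
$\{y\mid yS^{\sf T}=0\}$, and $b=W+\cdots$ is the common weight enumerator of
its other cosets, which are permuted transitively by monomial automorphisms.
In the same way $\widehat\Lambda'=\Theta'\,\Xi$.

2) Let $T_g$ be the permutation matrix with entry $1$ at $(X,Y)$ if
$X-Y=g^{\sf T}$. These matrices commute, $T_g^q=I$, and
\[
  \Theta=\prod_g\Big(I+W\sum_{\lambda\in\F^*}T_{\lambda g}\Big),
\]
where $g$ runs over the columns of $G_U$ with their multiplicities. Modulo $p$
the $q$th power of each factor is $(1-W)^qI$. Since all multiplicities
equal~$q$, we get $\Theta\equiv\kappa I$ with $\kappa:=(1-W)^{q^3+q^2}$. Thus
\begin{equation}\label{e-kill}
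  \pi(\widehat\Lambda)\equiv0\bmod p,\quad\text{where }
  \pi(T):=(T-\kappa a)(T-\kappa b).
\end{equation}

3) For the second code we compute over $\F_p(W)$. There $\widehat\Lambda'$ is
invertible, since $\Theta'(0)=I$ and $a,b\neq0$. Each row sum of $\Theta'$ is
$(1+(q-1)W)^{q^3+q^2}=\kappa$. From $\Xi\one=b\one+(a-b)\varepsilon$ and
$\widehat\Lambda'\varepsilon=a\Theta'\varepsilon$ we obtain
$(\widehat\Lambda'-\kappa bI)\one=\frac{a-b}{a}\widehat\Lambda'\varepsilon$,
and therefore
\[
  \pi(\widehat\Lambda')\one
  =(a-b)\,\widehat\Lambda'(\Theta'-\kappa I)\varepsilon.
\]
As $g_0$ occurs once in $G_{U'}$, the entry of $(\Theta'-\kappa I)\varepsilon$
at the state $g_0^{\sf T}$ is $W+\cdots$. Since also $a\neq b$, we conclude
\begin{equation}\label{e-nokill}
  (W\widehat\Lambda')^e\,\pi(\widehat\Lambda')\one\not\equiv0\bmod p
  \quad\text{for all }e\geq0.
\end{equation}

4) Suppose there is a forward invertible finite-state isometry between the
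duals, and recall $\widehat\rho=\widehat\rho\,'$. Applying \eqref{e-kill} to
$\widehat r$ gives $\pi(\widehat\rho)\,\widehat\fa\subseteq p\,\widehat\fa$.
By Lemma~\ref{L-ideal} the same inclusion holds for~$\widehat\fa'$. Let
$\mathfrak b$ be the $\Z[W]$-span of the entries of~$\widehat r\,'$. It is
closed under multiplication by~$\widehat\rho$, and each element of
$\widehat\fa'$ is moved into $\mathfrak b$ by all large powers
of~$W\widehat\rho$. Hence, for some~$e$, all entries of
\[
  (W\widehat\rho)^e\pi(\widehat\rho)\,\widehat r\,'
  =(W\widehat\Lambda')^e\pi(\widehat\Lambda')\,\widehat r\,'
\]
lie in $p\,\mathfrak b$. The map $\psi$ from Lemma~\ref{L-psi} sends
$\widehat r\,'$ to $\one$ and $\mathfrak b$ to $\Z[W]$. Applying it, we arrive
at a contradiction to~\eqref{e-nokill}.
\end{proof}

\section*{Conclusion}

We have shown that the Perron root of the adjacency matrix classifies
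noncatastrophic convolutional codes under finite-state isometries, just as the
weight enumerator classifies block codes under weight-preserving bijections.
As a consequence, MacWilliams' theorem holds in its bijective form for these
maps. It fails for every class of maps that contains the coefficientwise
isometries and consists of forward invertible ones. Our construction does not
control the number of states of the machine. We do not know how the size of a
smallest machine for two dual codes compares with that for the codes
themselves.

\begin{thebibliography}{99}

\bibitem{Ab92} K.~A.~S. Abdel-Ghaffar. On unit constraint-length convolutional
codes. \emph{IEEE Trans. Inform. Theory}, 38:200--206, 1992.

\bibitem{AM79} R.~L. Adler and B.~Marcus. Topological entropy and equivalence
of dynamical systems. \emph{Mem. Amer. Math. Soc.}, no.~219, 1979.

\bibitem{As90} J.~Ashley. Bounded-to-1 factors of an aperiodic shift of finite
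type are 1-to-1 almost everywhere factors also. \emph{Ergodic Theory Dynam.
Systems}, 10:615--625, 1990.

\bibitem{BLS06} M.-P. B\'eal, S.~Lombardy, and J.~Sakarovitch. Conjugacy and
equivalence of weighted automata and functional transducers. In \emph{Proc.
CSR 2006}, LNCS 3967, pages 58--69, 2006.

\bibitem{BHJK10} I.~E. Bocharova, F.~Hug, R.~Johannesson, and B.~D.
Kudryashov. On weight enumerators and MacWilliams identity for convolutional
codes. In \emph{Proc. Information Theory and Applications Workshop}, 2010.

\bibitem{BMT87} M.~Boyle, B.~Marcus, and P.~Trow. Resolving maps and the
dimension group for shifts of finite type. \emph{Mem. Amer. Math. Soc.},
no.~377, 1987.

\bibitem{Fo10} G.~D. Forney, Jr. MacWilliams identities for terminated
convolutional codes. arXiv:1001.0723, 2010.

\bibitem{Fo11} G.~D. Forney, Jr. Codes on graphs: Duality and MacWilliams
identities. \emph{IEEE Trans. Inform. Theory}, 57:1382--1397, 2011.

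\bibitem{GL09} H.~Gluesing-Luerssen. On isometries for convolutional codes.
\emph{Adv. Math. Commun.}, 3:179--203, 2009.

\bibitem{GS07} H.~Gluesing-Luerssen and G.~Schneider. State space realizations
and monomial equivalence for convolutional codes. \emph{Linear Algebra Appl.},
425:518--533, 2007. Numbering as in arXiv:cs/0603049.

\bibitem{GS08} H.~Gluesing-Luerssen and G.~Schneider. On the MacWilliams
identity for convolutional codes. \emph{IEEE Trans. Inform. Theory},
54:1536--1550, 2008.

\bibitem{GS09} H.~Gluesing-Luerssen and G.~Schneider. A MacWilliams identity
for convolutional codes: The general case. \emph{IEEE Trans. Inform. Theory},
55:2920--2930, 2009. Numbering as in arXiv:0805.3484.

\bibitem{Ha85} D.~Handelman. Positive polynomials and product type actions of
compact groups. \emph{Mem. Amer. Math. Soc.}, no.~320, 1985.

\bibitem{HLP52} G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
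\emph{Inequalities}. Cambridge University Press, 2nd edition, 1952.

\bibitem{LM95} D.~Lind and B.~Marcus. \emph{An Introduction to Symbolic
Dynamics and Coding}. Cambridge University Press, 1995.

\bibitem{Mac63} F.~J. MacWilliams. A theorem on the distribution of weights in
a systematic code. \emph{Bell System Tech. J.}, 42:79--94, 1963.

\bibitem{MT91} B.~Marcus and S.~Tuncel. The weight-per-symbol polytope and
scaffolds of invariants associated with Markov chains. \emph{Ergodic Theory
Dynam. Systems}, 11:129--180, 1991.

\bibitem{MT93} B.~Marcus and S.~Tuncel. Matrices of polynomials, positivity,
and finite equivalence of Markov chains. \emph{J. Amer. Math. Soc.},
6:131--147, 1993.

\bibitem{Pa77} W.~Parry. A finitary classification of topological Markov
chains and sofic systems. \emph{Bull. London Math. Soc.}, 9:86--92, 1977.

\bibitem{PT81} W.~Parry and S.~Tuncel. On the classification of Markov chains
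by finite equivalence. \emph{Ergodic Theory Dynam. Systems}, 1:303--335, 1981.

\bibitem{SM77} J.~B. Shearer and R.~J. McEliece. There is no MacWilliams
identity for convolutional codes. \emph{IEEE Trans. Inform. Theory},
23:775--776, 1977.

\bibitem{Vi71} A.~J. Viterbi. Convolutional codes and their performance in
communication systems. \emph{IEEE Trans. Commun. Technol.}, 19:751--772, 1971.

\end{thebibliography}
\end{document}
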